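# A Converse to the Span–Mixing Bound for Average Reward MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an average-reward Markov decision process (MDP), the span $H$ of the optimal bias is at most a constant times the mixing time of an optimal policy. We prove a converse. Let $H_\varepsilon$ be the largest optimal bias span over reward perturbations of size $\varepsilon$. Then some deterministic $\varepsilon$-optimal policy has Cesàro mixing time $O(H_\varepsilon\log(S)/\varepsilon)$, where $S$ is the number of states. In particular, every MDP of diameter $D$ has an $\varepsilon$-optimal policy with Cesàro mixing time $O(D\log(S)/\varepsilon)$, although its optimal policies may mix arbitrarily slowly. Both bounds are tight up to the logarithm.

With a generative model, $A$ actions and no prior knowledge, a policy with this mixing time, up to logarithms, can be learned from $\widetilde O\big(SA(H/\varepsilon^2+H_\varepsilon/\varepsilon)\big)$ samples. The first term is the minimax cost of near-optimality alone, and we show that the second is also necessary. The learned policy has bias span $\widetilde O(H_\varepsilon)$, whereas no fixed number of samples can bound its bias span in terms of $H$.

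## 1 Introduction

The average-reward criterion in reinforcement learning scores a policy by its steady state. It ignores how long the policy takes to get there, and even whether the steady state is unique. The mixing time of the policy measures this. It determines how quickly the time average of any statistic settles, including costs that were never part of the reward.

The sample complexity of finding an $\varepsilon$-optimal policy with a generative model is now well understood. Zurek and Chen [1] proved the optimal bound $\widetilde O(SAH/\varepsilon^2)$. They also proved that
$$H\le 8\tau^\star,$$
where $\tau^\star$ is the smallest mixing time of an optimal policy [1, Proposition 1]. A central difficulty in their analysis is that the learned policy need not share the regularity of the optimal one, and they obtain their theorem without showing that it does. This raises two questions. *Does a small span force some near-optimal policy to mix quickly? If so, can that policy be learned?*

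A small span can be a coincidence. If two almost disconnected regions earn exactly the same reward, then $H$ is small and no policy mixes. A slight change of the reward exposes this, by making the span large. We show that such coincidences are the only obstruction. Let $H_\varepsilon$ be the largest optimal bias span obtainable by adding a bonus in $[0,\varepsilon]$ to each state. Theorem 1 gives a deterministic $\varepsilon$-optimal policy whose Cesàro mixing time is
$$O\Big(\frac{H_\varepsilon\log S}{\varepsilon}\Big).$$
Cesàro mixing concerns time-averaged distributions. Ordinary mixing cannot be asked for, since every policy may be periodic. We always have $H_\varepsilon\le 2D$, so the theorem applies to every communicating MDP.

Theorem 2 shows that, at the price of further logarithms in the mixing time, such a policy can be learned from
$$\widetilde O\Big(SA\frac{H}{\varepsilon^2}+SA\frac{H_\varepsilon}{\varepsilon}\Big)$$
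samples. For small $\varepsilon$, and for every $\varepsilon$ over the class of MDPs with diameter $D$, this matches the complexity of learning with no mixing requirement, up to logarithms. Proposition 1 provides the lower bounds. Informal statements take $H\ge1$.

### 1.1 Related Work

**Average-reward MDPs.** Table 1 lists what is known about the policy $\widehat\pi$ that a learner returns.

| Method | Samples | Cesàro mixing time of $\widehat\pi$ | Bias span of $\widehat\pi$ |
|---|---|---|---|
| Discounted reduction, uniform mixing [8] | $SA\tau_{\rm unif}/\varepsilon^2$ | $\tau_{\rm unif}$, by assumption | $\tau_{\rm unif}$, by assumption |
| Discounted reduction [1, 3, 4] | $SAH/\varepsilon^2$ | no guarantee | no guarantee |
| Undiscounted plug-in [2, 4] | $SAD/\varepsilon^2$ | no guarantee | no guarantee |
| **Theorem 2** | $SA(H/\varepsilon^2+H_\varepsilon/\varepsilon)$ | $H_\varepsilon/\varepsilon$ | $H_\varepsilon$ |
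| **Theorem 2**, diameter $D$ | $SA(H/\varepsilon^2+D/\varepsilon)$ | $D/\varepsilon$ | $D$ |

*Table 1. Guarantees for learning an $\varepsilon$-optimal policy, omitting logarithms. Here $\tau_{\rm unif}$ bounds the mixing times of all deterministic policies, and $H\le H_\varepsilon\le\min\{2D,4\tau_{\rm unif}\}$.*

Later work removed from [1] the need to know $H$ [3] and found the sharp logarithmic factor for nonadaptive sampling [4]. These results concern the gain of $\widehat\pi$. Its bias span appears as an uncontrolled quantity in the bounds of [2, 9]. Recent model-free analyses use Cesàro mixing times or deviation matrices, but take their supremum over all policies of a unichain MDP [5, 6]. To our knowledge, Theorem 2 is the first sample-optimal guarantee that controls either quantity for the returned policy without an assumption on all policies. The fragility of $H$ behind Proposition 1(b) is also what makes $H$ impossible to estimate [10].

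**Rapidly mixing policies.** The works [11, 12] use convex surrogates to seek a rapidly mixing policy with a prescribed stationary distribution in an ergodic MDP. We leave the stationary distribution free, and obtain a bound on how fast a near-optimal policy can always be made to mix.

**Testing for mixing.** Whether a chain mixes in $t$ steps from every state can be tested with $\widetilde O(S^{5/3}t)$ transitions [13], later improved to $\widetilde O(S^{3/2}t)$ [14]. Both exceed our budget. Our Algorithm 2 uses $\widetilde O(St)$ transitions. It tests Cesàro mixing and has a slack of $O(\log^2S)$ in the time.

### 1.2 Our Approach

The algorithm of [1], following [16], perturbs rewards at random to break ties. We choose the perturbation deliberately, and reward the states that the policy already visits. This is the bonus of maximum-entropy exploration [17] with its sign reversed. If the resulting policy fails to mix, the bonus can be updated so as to raise a bounded potential. The update is a form of the concave–convex procedure [18], and stabilizing a maximizer by a small linear perturbation is in the spirit of Stegall's variational principle [19].

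Learning requires two more ingredients. One is the mixing test, which spreads its samples over scales in the manner of Levin's work investment strategy (see [20]). The other is a plug-in bound that is insensitive to the bonus. Its proof combines the absorbing MDPs of [15] with a total-variance argument of the kind used in [1, 23]. We avoid prior knowledge through a simple form of the horizon calibration of [3].

## 2 Problem Setup

We consider a weakly communicating MDP $(\mathcal S,\mathcal A,P,r)$ with $S\ge2$ states, $A$ actions and known rewards in $[0,1]$. The learner may query pairs $(s,a)$ adaptively, and each query returns an independent draw from $P(\cdot\mid s,a)$.

All policies are stationary. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, gain $\rho^\pi$ and bias $h^\pi$, which satisfy $(I-P_\pi)h^\pi=r_\pi-\rho^\pi$. It is $\varepsilon$-optimal if $\rho^\pi\ge\rho^\star-\varepsilon$, where $\rho^\star$ is the optimal gain. Scalars are identified with constant vectors, and vector inequalities are entrywise. We write $\|v\|_{\rm span}=\max v-\min v$.

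**Perturbed span.** Let $(\mathcal Tv)(s)=\max_a\{r(s,a)+\sum_{s'}P(s'\mid s,a)v(s')\}$. For a bonus $b\in\mathbb R^{\mathcal S}$, let $\rho_b$ be the optimal gain for the reward $r(s,a)+b(s)$. It is a constant, and the Bellman equation
$$\rho_b+h=b+\mathcal Th \tag{1}$$
has a solution [22]. Let $H(b)$ be the least span of a solution. For $\varepsilon\in(0,1]$ define
$$H:=H(0),\qquad H_\varepsilon:=\sup_{b\in[0,\varepsilon]^{\mathcal S}}H(b).$$
The diameter $D$ is the maximum over $s\ne s'$ of the least expected time needed to reach $s'$ from $s$. The optimal bias span is at most $D$ times the range of the rewards [21], so $H_\varepsilon\le(1+\varepsilon)D$.

**Mixing.** For an integer horizon $T\ge1$, put $\gamma=1-1/T$ and define the stochastic matrices
$$K_\pi:=\frac1T\sum_{t=0}^{T-1}P_\pi^t,\qquad R_\pi:=\frac1T(I-\gamma P_\pi)^{-1}.$$
The discounted value of $\pi$ with bonus $b$ is $V_b^\pi=TR_\pi(r_\pi+b)$, and $V_b^\star$ denotes the optimal value.

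Suppose $P_\pi$ has a unique stationary distribution $\nu_\pi$. The mixing time $\tau_\pi$ is the least $t$ for which every row of $P_\pi^t$ is within $\ell_1$ distance $1/2$ of $\nu_\pi$. The *Cesàro mixing time* $\bar\tau_\pi$ is the least $T$ for which the same holds for $K_\pi$. Both are infinite if the stationary distribution is not unique.

It is convenient to work with the smallest $\kappa_\pi$ such that
$$\|u\|_{\rm span}\le\kappa_\pi\|(I-P_\pi)u\|_{\rm span}\quad\text{for all }u\in\mathbb R^{\mathcal S},$$
with $\kappa_\pi=\infty$ if there is none. Lemma 2 recalls the standard relations
$$\kappa_\pi\le\bar\tau_\pi\le\lceil4\kappa_\pi\rceil,\qquad \kappa_\pi\le2\tau_\pi. \tag{2}$$
If $\pi$ is greedy for a solution of (1), then $H(b)\le\kappa_\pi\|r_\pi+b\|_{\rm span}$. For $b=0$ this recovers [1, Proposition 1], and it is the inequality that we reverse.

## 3 Main Results

Throughout, $L:=\lceil\log_2(S+1)\rceil$.

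**Theorem 1 (Converse to the Span–Mixing Bound).** *For every weakly communicating MDP and every $\varepsilon\in(0,1]$, there are a bonus $b\in[0,\varepsilon]^{\mathcal S}$ and a deterministic policy $\pi$, optimal for the reward $r+b$, such that*
$$\rho^\pi\ge\rho^\star-\varepsilon\qquad\text{and}\qquad\kappa_\pi\le\frac{32LH_\varepsilon}{\varepsilon}.$$
*In particular, if the diameter is $D$, then $\kappa_\pi\le64LD/\varepsilon$.*

Thus, if the span is small for all rewards near $r$, then one of those rewards has a rapidly mixing optimal policy.

We now describe the learner. Given $\varepsilon$ and a failure probability $\delta$, set
$$\eta=\frac1{8L},\qquad \zeta=\frac1{2^{13}L^3},\qquad \ell=\Big\lceil C_0\ln\frac{SAT}{\delta}\Big\rceil,$$
where $T$ is the current horizon and $C_0$ is a large absolute constant. For distributions $x,y$ on $\mathcal S$ and $0\le j<L$, define
$$b_x(s):=\frac\varepsilon L\ln\big(1+Sx(s)\big)\in[0,\varepsilon],\qquad e_j(y,x):=\max_{X\subseteq\mathcal S,\ |X|\le2^{j+1}}\big(y(X)-x(X)\big).$$
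A *rollout* from $s$ runs $\pi$ for a number of steps drawn uniformly from $\{0,\dots,T-1\}$. It yields one draw from $K_\pi(s,\cdot)$ using fewer than $T$ samples. Every call below uses fresh samples.

> **Algorithm 1: Plan$(b,G,T)$**
> 1. Set $\beta=(\zeta/120)^2/(G\varepsilon^{-2}+T)$. Form the empirical kernel $\widehat P$ from $\lceil\ell/\beta\rceil$ samples of each pair $(s,a)$.
> 2. Return a deterministic optimal policy $\pi$ and the optimal value $\widehat V$ of the discounted MDP $(\widehat P,r+b,\gamma)$.

> **Algorithm 2: Audit$(\pi,x,T)$**
> 1. Put $2\ell/\eta$ independent draws from $x$ in a list $\mathcal C$.
> 2. For each $j=0,\dots,L-1$, draw $\lceil S\ell/2^j\rceil$ independent uniform states. For each of them, form the empirical distribution $\widehat y$ of $2^{j+5}\ell/\eta^2$ rollouts. Add to $\mathcal C$ the state with the largest $e_j(\widehat y,x)$.
> 3. For each state in $\mathcal C$, form the empirical distribution of $4S\ell/\zeta^2$ new rollouts. Return the distribution $z$ among these that is farthest from $x$ in $\ell_1$.

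> **Algorithm 3: Learning a Rapidly Mixing Policy**
> 1. For $G=1,2,4,\dots$, call Plan$(0,G,\lceil G/\varepsilon\rceil)$. Keep the first $G$ for which $\|\widehat V\|_{\rm span}\le G/2$.
> 2. For $T=2^k\lceil G/\varepsilon\rceil$ with $k=0,1,\dots$, set $x$ to the uniform distribution and repeat the following $2/\zeta+1$ times:
>    - Obtain $\pi$ from Plan$(b_x,G,T)$, and then $z$ from Audit$(\pi,x,T)$.
>    - If $\|z-x\|_1\le\eta/2$, stop and return $\widehat\pi=\pi$. Otherwise set $x\leftarrow z$.

**Theorem 2 (Sample Complexity of Learning a Rapidly Mixing Policy).** *Let the MDP be weakly communicating, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 3 stops after*
$$\widetilde O\Big(SA\frac{H+1}{\varepsilon^2}+SA\frac{H_\varepsilon}{\varepsilon}\Big)$$
*samples and returns a deterministic policy with*
$$\rho^{\widehat\pi}\ge\rho^\star-4\varepsilon,\qquad \kappa_{\widehat\pi}\le CL^4\,\frac{H_\varepsilon+1}{\varepsilon},\qquad \|h^{\widehat\pi}\|_{\rm span}\le CL^4(H_\varepsilon+1).$$
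*Here $C$ is an absolute constant, and $\widetilde O$ hides powers of $\log\frac{SA(H_\varepsilon+1)}{\varepsilon\delta}$.*

Running the algorithm at accuracy $\varepsilon/4$ gives an $\varepsilon$-optimal policy with the same bounds, because $H_{\varepsilon/4}\le H_\varepsilon$. The running time is polynomial in the number of samples. The proof also shows that $\kappa_{\widehat\pi}\le4LT$ for the final horizon $T$, so the learner obtains an explicit bound on the mixing time of its policy. We have not optimized the logarithms.

**Proposition 1.** *The following statements allow randomized policies and adaptive learners.*

*(a) For all $D\ge1$ and $\varepsilon\in(0,1/2]$, there is a two-state MDP with diameter $D$ and $H=0$ in which every $\varepsilon$-optimal policy has $\kappa_\pi\ge D/(8\varepsilon)\ge H_\varepsilon/(16\varepsilon)$.*

*(b) For all $N,B\ge1$, there are two MDPs with $S=3$, $A=2$ and $H\le1$, in which every policy is irreducible and aperiodic, with the following property. Any learner using at most $N$ samples has, on one of them, $\|h^{\widehat\pi}\|_{\rm span}\ge B$ with probability at least $1/3$.*

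*(c) Let $S\ge16$, $A\ge2$ and $t\ge\log_2S$. For any learner using at most $SAt/100$ samples, there is a communicating MDP with $H=0$ and $H_\varepsilon\le3\varepsilon t$ on which $\kappa_{\widehat\pi}\ge At/8$ with probability at least $1/2$. If the learner returns deterministic policies, the same holds with $\kappa_{\widehat\pi}=\infty$.*

Part (a) shows that Theorem 1 is tight up to the factor $L$, and that $H$ cannot replace $H_\varepsilon$ in it. Part (b) shows that $H$ cannot replace $H_\varepsilon$ in the bias guarantee of Theorem 2, whatever the sample budget. Part (c) shows that $\Omega(SAH_\varepsilon/\varepsilon)$ samples can be needed merely to find a deterministic policy with a unique stationary distribution.

Near-optimality alone requires $\Omega(SAD/\varepsilon^2)$ samples on MDPs of diameter $D\gtrsim\log S$, for small $\varepsilon$ and for $S,A$ above absolute constants [7]. In that range, both terms of Theorem 2 are therefore minimax optimal up to logarithms for learning deterministic policies, over each class $\{H\le H_0,\ H_\varepsilon\le H_1\}$ with $H_1\ge H_0\gtrsim\log S$.

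Discounting alone does not give these guarantees, even when $P$ is known. Take two states and a horizon $T\ge2$. One action switches state surely and pays $0$. The other switches with probability $p$, and pays $1$ in the first state and $1-1/(2T)$ in the second. Then $D=1$. The discounted optimal policy always takes the second action, and its bias span $1/(4Tp)$ is unbounded as $p\to0$.

## 4 Outline of Analysis

Suppose a near-optimal policy divides its time between two regions and crosses between them less than once in $T$ steps. Give one region a small bonus. The perturbed problem still has span at most $H_\varepsilon$, so what can be earned in that region can be earned from anywhere, up to $O(H_\varepsilon/T)$ per step. We can thus concentrate the state distribution at little cost in gain. Its entropy is at most $\ln S$, so this can happen only $O(\log S)$ times, and the total cost is $O(\varepsilon)$ once $T\gtrsim H_\varepsilon\log(S)/\varepsilon$.

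To make this precise we use the potential
$$\Psi(x):=\rho_{b_x}+\phi(x)-\langle b_x,x\rangle,\qquad \phi(x):=\frac\varepsilon L\sum_s\int_0^{x(s)}\ln(1+Sv)\,dv.$$
Here $\phi$ is a smoothed negative entropy with gradient $b_x$. Lemma 3 shows that if $\pi$ is nearly optimal for the bonus $b_x$ and some row of $K_\pi$ is far from $x$, then moving $x$ to that row increases $\Psi$. At a maximizer all rows are therefore close to $x$, which proves Theorem 1.

The learner must find a distant row or certify mixing, and it cannot afford to estimate all $S$ rows. A slowly escaped set of about $2^j$ states is hit by about $S/2^j$ uniform draws, and it can be recognized from about $2^j$ rollouts. Each scale then costs $\widetilde O(S)$ rollouts. Lemma 4 shows that these checks, together with one for typical states under $x$, imply mixing from every state.

Finally, planning with a bonus would cost $H_\varepsilon/\varepsilon^2$ samples per pair if we applied [1] directly. Lemma 7 splits the value function into a bias for the unperturbed reward and a remainder of span $O(\varepsilon T)$. The two parts need about $H/\varepsilon^2$ and $T$ samples respectively.

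## 5 Proofs

### 5.1 Technical Lemmas

The first two lemmas are standard.

**Lemma 1.** *For any policy $\sigma$, any $M\in\{K_\sigma,R_\sigma\}$ and any vector $f$,*
$$\|M(I-P_\sigma)f\|_\infty\le\|f\|_{\rm span}/T.$$
*Consequently $M(r_\sigma+b)\le\rho_b+H(b)/T$. If $\sigma$ is greedy for a least-span solution of (1), then also $M(r_\sigma+b)\ge\rho_b-H(b)/T$. In particular, $\|V_b^\star-T\rho_b\|_\infty\le H(b)$.*

*Proof.* We have $TK_\sigma(I-P_\sigma)f=f-P_\sigma^Tf$ and $TR_\sigma(I-P_\sigma)f=f-R_\sigma P_\sigma f$. Each subtracts from $f$ an average of its entries, which gives the first claim. By (1), $r_\sigma+b\le\rho_b+(I-P_\sigma)h$, with equality for greedy $\sigma$. Multiplying by $M$ gives the rest. ∎

**Lemma 2.** *We have $\kappa_\pi<\infty$ if and only if $P_\pi$ has a unique stationary distribution. In that case, for every $f$ there is $u$ with*
$$(I-P_\pi)u=f-\langle\nu_\pi,f\rangle,\qquad\|u\|_{\rm span}\le\kappa_\pi\|f\|_{\rm span}. \tag{3}$$
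*If all rows of $K_\pi$ are within $\ell_1$ distance $1/2$ of one distribution, then $\kappa_\pi\le T-1$. Moreover, (2) holds.*

*Proof.* The vector $(I-P_\pi)u$ is nonnegative where $u$ is largest and nonpositive where $u$ is smallest. Hence
$$\|(I-P_\pi)u\|_\infty\le\|(I-P_\pi)u\|_{\rm span}. \tag{4}$$
So $\kappa_\pi<\infty$ exactly when the kernel of $I-P_\pi$ consists of the constants, which is equivalent to uniqueness of $\nu_\pi$. The range of $I-P_\pi$ is then $\nu_\pi^\perp$, giving (3).

From $I-K_\pi=\frac1T\sum_{t<T}\sum_{i<t}P_\pi^i(I-P_\pi)$ we obtain
$$\|(I-K_\pi)u\|\le\tfrac{T-1}2\|(I-P_\pi)u\| \tag{5}$$
in both $\|\cdot\|_{\rm span}$ and $\|\cdot\|_\infty$. The condition on the rows gives $\|K_\pi u\|_{\rm span}\le\frac12\|u\|_{\rm span}$. Thus $\|u\|_{\rm span}\le2\|(I-K_\pi)u\|_{\rm span}$, and (5) yields $\kappa_\pi\le T-1$. In particular $\kappa_\pi\le\bar\tau_\pi$. The same argument with $P_\pi^{\tau_\pi}$ in place of $K_\pi$ gives $\kappa_\pi\le2\tau_\pi$.

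Finally, applying Lemma 1 to (3) with $f\in[0,1]^{\mathcal S}$ shows that each row of $K_\pi$ is within $\ell_1$ distance $2\kappa_\pi/T$ of $\nu_\pi$. Hence $\bar\tau_\pi\le\lceil4\kappa_\pi\rceil$. ∎

The next lemma is the main step in both theorems.

**Lemma 3.** *The function $\Psi$ is continuous on the simplex and takes values in $[\rho^\star-\varepsilon,\rho^\star+\varepsilon]$. Suppose a row $y$ of $K_\pi$ satisfies $\langle y,r_\pi+b_x\rangle\ge\rho_{b_x}-\xi$. Then for every distribution $z$,*
$$\Psi(z)\ge\Psi(x)+\frac\varepsilon{4L}\|z-x\|_1^2-\varepsilon\|y-z\|_1-\xi-\frac{H_\varepsilon}T.$$

*Proof.* The gain $\rho_b$ is $1$-Lipschitz in $\|b\|_\infty$, which gives continuity. The range follows from $\rho^\star\le\rho_{b_x}\le\rho^\star+\varepsilon$ and $0\le\phi(x)\le\langle b_x,x\rangle\le\varepsilon$.

By Lemma 1 for the bonus $b_z$, and since $\|b_z-b_x\|_\infty\le\varepsilon$,
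$$\rho_{b_z}+\frac{H_\varepsilon}T\ \ge\ \langle y,r_\pi+b_z\rangle\ \ge\ \rho_{b_x}-\xi+\langle z,b_z-b_x\rangle-\varepsilon\|y-z\|_1 .$$
Adding $\phi(z)-\langle b_z,z\rangle$ to both sides gives
$$\Psi(z)+\frac{H_\varepsilon}T\ge\Psi(x)+\big[\phi(z)-\phi(x)-\langle b_x,z-x\rangle\big]-\xi-\varepsilon\|y-z\|_1 .$$
At any distribution $w$ we have $\sum_s(w(s)+1/S)=2$. By Cauchy–Schwarz,
$$v^\top\nabla^2\phi(w)\,v=\frac\varepsilon L\sum_s\frac{v(s)^2}{w(s)+1/S}\ge\frac\varepsilon{2L}\|v\|_1^2 .$$
Since $\nabla\phi(x)=b_x$, Taylor's theorem bounds the bracket below by $\frac\varepsilon{4L}\|z-x\|_1^2$. ∎

We next show that checks on a few rows control all starting states.

**Lemma 4.** *Let $y_s$ denote row $s$ of $K_\pi$, and let $x$ be a distribution. Suppose that*

*(i) $\sum_sx(s)\,\frac12\|y_s-x\|_1\le\eta$, and*

*(ii) for each $0\le j<L$, fewer than $2^j$ states $s$ have $e_j(y_s,x)>\eta$.*

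*Then $\kappa_\pi\le4LT$.*

*Proof.* Fix $u$ and shift it so that $\langle x,u\rangle=0$. Put $m=\|u\|_{\rm span}$ and $\lambda=\|(I-K_\pi)u\|_\infty$. Since $|u(s)|\le\lambda+|\langle y_s-x,u\rangle|$, condition (i) gives
$$\langle x,|u|\rangle\le\lambda+\eta m. \tag{6}$$

Note that $2^{L-1}\le S<2^L$. For $j<L$ let $\theta_j$ be the $2^j$-th largest entry of $u_+=\max\{u,0\}$, and let $\theta_L=0$. Fix $j<L$. By (ii), some state $s$ has both $u_+(s)\ge\theta_j$ and $e_j(y_s,x)\le\eta$.

The function $f=(u-\theta_{j+1})_+$ satisfies $0\le f\le|u|\le m$ and is supported on fewer than $2^{j+1}$ states. Hence
$$\langle y_s-x,f\rangle=\int_0^m(y_s-x)(\{f>v\})\,dv\le\eta m.$$
Using $u\le\theta_{j+1}+f$ and (6), we get
$$u(s)\le\lambda+\langle y_s,u\rangle\le\lambda+\theta_{j+1}+\langle x,f\rangle+\eta m\le\theta_{j+1}+2(\lambda+\eta m).$$
The right side is nonnegative, so it also bounds $\theta_j$. Summing over $j$ gives $\max u=\theta_0\le2L(\lambda+\eta m)$.

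The same bound holds for $-u$. Thus $m\le4L\lambda+m/2$, that is, $m\le8L\lambda$. By (4) and (5), $\lambda\le\frac T2\|(I-P_\pi)u\|_{\rm span}$, which completes the proof. ∎

**Lemma 5.** *Audit$(\pi,x,T)$ uses $O(ST\ell^2L^7)$ samples. With probability $1-O(S\ell e^{-\ell})$, both of the following hold.*

*(a) Its output $z$ is within $\ell_1$ distance $\zeta$ of a row of $K_\pi$.*

*(b) If $\|z-x\|_1\le\eta/2$, then $\kappa_\pi\le4LT$.*

*Proof.* Each scale in step 2 uses $O(S\ell^2/\eta^2)$ rollouts. Step 3 uses $O(L\ell\cdot S\ell/\zeta^2)$ rollouts. This gives the sample count.

Consider an empirical distribution formed from at least $k\ell/v^2$ draws. By Hoeffding's inequality, it is accurate to within $v$ on all sets of size at most $k$, except with probability $2(S+1)^ke^{-2k\ell}\le e^{-\ell}$. Take $(k,v)=(2^{j+1},\eta/4)$ in step 2 and $(k,v)=(S,\zeta/2)$ in step 3. A union bound over $O(S\ell)$ events, each of probability at most $e^{-\ell}$, lets us assume the following.

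- Every value of $e_j$ computed in step 2 is accurate to within $\eta/4$.
- Every estimate in step 3 is accurate to within $\zeta$ in $\ell_1$.
- If the set $\{s:\|y_s-x\|_1>\eta\}$ has $x$-mass at least $\eta/2$, then step 1 draws a state from it.
- For each $j$, if the set $\{s:e_j(y_s,x)>\eta\}$ has at least $2^j$ states, then scale $j$ of step 2 draws a state from it.

Claim (a) is immediate. If $\|z-x\|_1\le\eta/2$, then every $s\in\mathcal C$ has $\|y_s-x\|_1\le\eta/2+\zeta\le\eta$. The set in the third item therefore has mass less than $\eta/2$, which gives condition (i) of Lemma 4.

If condition (ii) failed for some $j$, the state added to $\mathcal C$ at that scale would have $e_j(y_s,x)>\eta/2$. This contradicts $e_j(y_s,x)\le\frac12\|y_s-x\|_1\le\eta/2$. Lemma 4 now gives (b). ∎

It remains to analyze Plan. Write $\mathbb V_\sigma[f]=P_\sigma(f^2)-(P_\sigma f)^2$, with entrywise squares.

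**Lemma 6.** *If $\|f\|_{\rm span}\le m$ and $(P_\sigma-I)f\le d$ for a vector $d\ge0$, then*
$$R_\sigma\mathbb V_\sigma[f]\le m^2/T+2mR_\sigma d.$$

*Proof.* Let $g=\max f-f$. Then $0\le g\le m$ and $g-P_\sigma g\le d$, so $g^2-(P_\sigma g)^2\le2md$. Hence $\mathbb V_\sigma[f]=\mathbb V_\sigma[g]\le(P_\sigma-I)(g^2)+2md$. Multiply by $R_\sigma$ and apply Lemma 1 to $g^2$. ∎

Call $G$ *admissible* if some $h$ satisfies $\|h\|_{\rm span}\le G$ and $\|\mathcal Th-h-\rho^\star\|_\infty\le\varepsilon$. Every $G\ge H$ is admissible.

**Lemma 7.** *Let $\varepsilon\le1/2$, $G\ge1$, $T\ge G/\varepsilon$ and $b\in[0,\varepsilon]^{\mathcal S}$. With probability at least $1-6SAT\beta^{-1}e^{-\ell}$, the output $(\pi,\widehat V)$ of Plan$(b,G,T)$ satisfies both of the following.*

*(a) If $G$ is admissible, then*
$$\|\widehat V-V_b^\star\|_\infty\le\zeta\varepsilon T/2,\qquad V_b^\pi\ge V_b^\star-\zeta\varepsilon T,\qquad\|V_b^\pi/T-\rho^\star\|_\infty\le3\varepsilon.$$

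*(b) If $b=0$, $T=\lceil G/\varepsilon\rceil$ and $\|\widehat V\|_{\rm span}\le G/2$, then $G$ is admissible.*

*Proof.* **Concentration.** We use the construction of [15]. For a state $s$ and $v\in[0,2T]$, let $\widehat V^{s,v}$ be the optimal value of the empirical MDP in which $s$ is made absorbing with reward $v/T$. It is independent of the samples drawn at $s$, and it is $1$-Lipschitz in $v$ in the supremum norm. It equals $\widehat V$ at $v=\widehat V(s)$, because $\widehat V$ then solves its Bellman equation.

Apply Bernstein's inequality to $\widehat V^{s,v}$ at each pair $(s,a)$, for each of the at most $3T/\beta$ multiples $v$ of $\beta$ in $[0,2T]$. Passing from the nearest grid point to $\widehat V$ costs at most $2\beta+\beta\sqrt{2\beta}+2\beta^2\le5\beta$. So, with the stated probability, every deterministic policy $\sigma$ satisfies
$$|(\widehat P_\sigma-P_\sigma)\widehat V|\le c_\sigma:=\sqrt{2\beta\,\mathbb V_\sigma[\widehat V]}+\beta\big(\|\widehat V\|_{\rm span}+5\big).$$

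The empirical Bellman equation then gives
$$\widehat V\ge r_\sigma+b+\gamma P_\sigma\widehat V-c_\sigma\quad\text{for all such }\sigma,\qquad \widehat V\le r_\pi+b+\gamma P_\pi\widehat V+c_\pi .$$
From now on $\sigma$ ranges over two policies: $\pi$, and a deterministic policy attaining $V_b^\star$. Put $E=\max_\sigma\|R_\sigma c_\sigma\|_\infty$. The last display implies
$$V_b^\star-TE\le\widehat V\le V_b^\pi+TE\le V_b^\star+TE \tag{7}$$
and
$$(P_\sigma-I)\widehat V\le c_\sigma-r_\sigma+P_\sigma\widehat V/T. \tag{8}$$
By Jensen's inequality,
$$E\le\max_\sigma\sqrt{2\beta\,\|R_\sigma\mathbb V_\sigma[\widehat V]\|_\infty}+\beta\big(\|\widehat V\|_{\rm span}+5\big). \tag{9}$$
With $\alpha=\zeta/120$, the choice of $\beta$ gives $\beta G\le\alpha^2\varepsilon^2$ and $\beta T\le\alpha^2$.

**Part (a).** Let $h$ witness admissibility. Every policy $\sigma'$ has $r_{\sigma'}\le\rho^\star+\varepsilon+(I-P_{\sigma'})h$. A policy greedy for $h$ satisfies the reverse inequality with $-\varepsilon$ in place of $\varepsilon$. Since $G/T\le\varepsilon$, Lemma 1 yields
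$$\rho^\star-2\varepsilon\le V_b^\star/T\le\rho^\star+3\varepsilon. \tag{10}$$
Put $Z=\varepsilon+E$. By (7) and (10),
$$\rho^\star-2Z\le\widehat V/T\le\rho^\star+3Z,\qquad V_b^\sigma/T\ge\rho^\star-2Z .$$
In particular $\|\widehat V\|_{\rm span}\le5TZ$, and the remainder $U:=\widehat V-h$ has span at most $6TZ$. We bound the variances of $h$ and $U$ separately.

For $h$, we have $(P_\sigma-I)h\le\rho^\star+\varepsilon\le2$. Lemma 6 gives $R_\sigma\mathbb V_\sigma[h]\le5G$.

For $U$, define $g_\sigma:=\rho^\star+\varepsilon+(I-P_\sigma)h-r_\sigma\ge0$. We have $R_\sigma r_\sigma\ge V_b^\sigma/T-\varepsilon\ge\rho^\star-2Z-\varepsilon$. Lemma 1 then gives $R_\sigma g_\sigma\le3\varepsilon+2Z\le5Z$. By (8),
$$(P_\sigma-I)U\le d:=c_\sigma+3Z+g_\sigma,\qquad\text{and}\qquad R_\sigma d\le9Z.$$
Lemma 6 gives $R_\sigma\mathbb V_\sigma[U]\le36TZ^2+108TZ^2=144TZ^2$.

It follows that $R_\sigma\mathbb V_\sigma[\widehat V]\le10G+288TZ^2$. Substituting into (9) and using $TZ\ge1$,
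$$E\le\sqrt{20\beta G}+24\sqrt{\beta T}\,Z+10\beta TZ\le39\alpha Z\le\tfrac\zeta3(\varepsilon+E).$$
Hence $E\le\zeta\varepsilon/2$. The three claims follow from (7) and (10).

**Part (b).** Here $\widehat V\le T$, so (8) gives $(P_\sigma-I)\widehat V\le c_\sigma+1$. Lemma 6 yields $R_\sigma\mathbb V_\sigma[\widehat V]\le G(2+E)$. By (9),
$$E\le\alpha\varepsilon\sqrt{4+2E}+6\alpha\varepsilon\le\alpha\varepsilon(8+E),$$
so $E\le\varepsilon/8$. Since $T\le2G/\varepsilon$, (7) shows that $h:=V_0^\star$ has span at most $G/2+2TE\le G$.

By the discounted Bellman equation, every entry of $\mathcal Th-h$ lies in $[\min h/T,\max h/T]$. This interval has length at most $\varepsilon$. It also contains $\rho^\star$, by the standard bounds $\min(\mathcal Th-h)\le\rho^\star\le\max(\mathcal Th-h)$, which hold for any vector $h$ [22]. So $G$ is admissible. ∎

### 5.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $x$ maximize $\Psi$ over the simplex, and set $b=b_x$. Let $\pi$ be a deterministic policy that is greedy for a least-span solution of (1). It is optimal for $r+b$, so $\rho^\pi\ge\rho_b-\varepsilon\ge\rho^\star-\varepsilon$.

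Take $T=\lfloor32LH_\varepsilon/\varepsilon\rfloor+1$, and let $y$ be any row of $K_\pi$. By Lemma 1, the hypothesis of Lemma 3 holds with $\xi=H_\varepsilon/T$. Apply Lemma 3 with $z=y$. Since $\Psi(y)\le\Psi(x)$, we obtain
$$\|y-x\|_1^2\le\frac{8LH_\varepsilon}{\varepsilon T}\le\frac14 .$$
Lemma 2 gives $\kappa_\pi\le T-1\le32LH_\varepsilon/\varepsilon$. The last claim follows from $H_\varepsilon\le2D$. ∎

*Proof of Theorem 2.* **Failure probability.** In every call, $T\ge2$ and $G/\varepsilon^2\le T^2$, so $1/\beta$ is polynomial in $L$ and $T$. For $C_0$ large enough, a call at horizon $T$ therefore violates Lemma 5 or Lemma 7 with conditional probability at most $\delta\zeta/(10T)$. Each of the two stages makes at most $5/\zeta$ calls per horizon, and the reciprocals of its horizons sum to at most $1$. So with probability at least $1-\delta$ all calls succeed. We work on this event.

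**Stage 1.** Suppose $G\ge8H$. Then $G$ is admissible, and Lemmas 1 and 7(a) give $\|\widehat V\|_{\rm span}\le2H+2\zeta G\le G/2$. The stage therefore ends with $G\le\max\{1,16H\}$. By Lemma 7(b), this $G$ is admissible.

**Stage 2 stops.** Suppose the algorithm reaches a horizon $T\ge H_\varepsilon/(\zeta\varepsilon)$. Consider a round at this horizon, and write $b=b_x$ and $V=V_b^\pi$. Lemmas 1 and 7(a) give
$$\rho_b-2\zeta\varepsilon\le V/T\le\rho_b+\zeta\varepsilon.$$
The Bellman equation for $V$ can be written as
$$r_\pi+b=(I-P_\pi)V+P_\pi V/T. \tag{11}$$
Multiplying by $K_\pi$ and using Lemma 1, we get $K_\pi(r_\pi+b)\ge\rho_b-5\zeta\varepsilon$.

If the round does not stop, then $\frac\varepsilon{4L}\|z-x\|_1^2\ge\frac{\varepsilon\eta^2}{16L}=8\zeta\varepsilon$. Lemmas 3 and 5(a) then give
$$\Psi(z)-\Psi(x)\ge8\zeta\varepsilon-\zeta\varepsilon-5\zeta\varepsilon-\zeta\varepsilon=\zeta\varepsilon.$$
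The range of $\Psi$ has length at most $2\varepsilon$, so this cannot happen in $2/\zeta+1$ consecutive rounds. The final horizon thus satisfies
$$T\le\max\Big\{\frac{2G}\varepsilon,\frac{2H_\varepsilon}{\zeta\varepsilon}\Big\}=O\Big(L^3\,\frac{H_\varepsilon+1}\varepsilon\Big). \tag{12}$$

The number of calls is polylogarithmic. Each call to Plan uses $\widetilde O(SA(G/\varepsilon^2+T))$ samples, and each call to Audit uses $\widetilde O(ST)$. This proves the sample bound.

**The returned policy.** Let $T$, $b$ and $\pi=\widehat\pi$ be the values at termination, and let $V=V_b^\pi$. At whichever horizon the algorithm stops, Lemmas 5(b) and 7(a) give
$$\kappa_\pi\le4LT,\qquad\|V/T-\rho^\star\|_\infty\le3\varepsilon.$$
Averaging the identity (11) under $\nu_\pi$ shows that $\rho^\pi=\langle\nu_\pi,V/T-b\rangle\ge\rho^\star-4\varepsilon$. The same identity gives
$$(I-P_\pi)(h^\pi-V)=P_\pi V/T-b-\rho^\pi,$$
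and the right side has span at most $7\varepsilon$. Therefore
$$\|h^\pi\|_{\rm span}\le\|V\|_{\rm span}+7\varepsilon\kappa_\pi\le34L\varepsilon T.$$
Substituting (12) completes the proof. ∎

### 5.3 Proof of Proposition 1

*Part (a).* Let $p=2\varepsilon/D\le1/D$. In each of the two states, one action pays $1$ and switches state with probability $p$. The other pays $0$ and switches with probability $1/D$. The diameter is $D$, the optimal gain is $1$, and $h=0$ solves the Bellman equation.

Suppose $\pi$ takes the second action with probability $a_i$ in state $i$. Its switching probabilities satisfy $p\le q_i\le p+a_i/D$. Direct calculation gives $\kappa_\pi=1/(q_1+q_2)$ and $\nu_\pi=\kappa_\pi\cdot(q_2,q_1)$. If $\pi$ is $\varepsilon$-optimal, then $\sum_i\nu_\pi(i)a_i\le\varepsilon$, so
$$2\kappa_\pi q_1q_2=\sum_i\nu_\pi(i)q_i\le p+\varepsilon/D=3p/2.$$
On the other hand, $(q_1-p)(q_2-p)\ge0$ implies $\kappa_\pi q_1q_2\ge p(1-p\kappa_\pi)$. Together these give $\kappa_\pi\ge1/(4p)=D/(8\varepsilon)$.

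*Part (b).* Put $\theta=1/(3N)$ and $p=\theta/(10B)$. States $1,2,3$ pay $1,0,\frac12$ respectively. In MDP $i\in\{1,2\}$ the transitions are as follows, with all remaining probability on self-loops.

- State $1$ moves to state $2$ with probability $\frac12$ under action $i$, and with probability $\frac12+\theta$ under the other action.
- Under either action, state $2$ moves to state $1$ with probability $\frac12$ and to state $3$ with probability $p$.
- Under either action, state $3$ moves to state $2$ with probability $p$.

In both MDPs, $\rho^\star=\frac12$ and $h=(1,0,0)$ solve the Bellman equation, so $H\le1$.

Suppose that in MDP $i$ a policy takes action $i$ at state $1$ with probability at most $\frac12$. It then leaves state $1$ with probability $q\ge(1+\theta)/2$. Its stationary distribution is proportional to $(1/(2q),1,1)$, so
$$\frac12-\rho^\pi=\frac{2q-1}{2(1+4q)}\ge\frac\theta{10}.$$
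The bias equation at state $3$ reads $p\,(h^\pi(3)-h^\pi(2))=\frac12-\rho^\pi$. Hence $\|h^\pi\|_{\rm span}\ge B$.

Every policy thus has bias span at least $B$ in one of the two MDPs. The runs of the learner on them can be coupled to agree with probability at least $1-N\theta=2/3$. So on one of them, the output has bias span at least $B$ with probability at least $1/3$.

*Part (c).* All rewards are zero. Arrange the states $1,\dots,S$ as a binary tree in which the children of $i$ are those of $2i$ and $2i+1$ that are at most $S$. At an internal state the actions move deterministically to children, and each child is the target of some action. There are at least $S/2$ leaves. Each leaf has one *exit* action, which moves to the root with probability $1/t$ and otherwise stays. Its other actions are self-loops. Then $D\le t+2\log_2S\le3t$, so $H=0$ and $H_\varepsilon\le\varepsilon D\le3\varepsilon t$.

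Choose the exits independently and uniformly. It suffices to bound the failure probability under this prior. We give the learner a stronger oracle: each query at a leaf, independently with probability $1/t$, *reveals* whether the queried action is the exit. This oracle can simulate the generative model. The expected number of revealing queries is at most $SA/100$.

Call a leaf *open* while fewer than $A/2$ of its actions have been revealed and none of them is the exit. A revealing query at an open leaf finds the exit with conditional probability at most $2/A$. Closing a leaf in the other way takes at least $A/2$ revealing queries. The expected number of closed leaves is therefore at most $\frac4A\cdot\frac{SA}{100}=\frac S{25}$. By Markov's inequality, with probability at least $21/25$, at least $S/4\ge4$ leaves remain open.

Condition on the transcript and on $\widehat\pi$. The exits of the open leaves are independent, and each is uniform on more than $A/2$ actions, hence on at least two. At any state, fewer than $A/4$ actions receive probability above $4/A$. So each open leaf independently, with probability at least $1/2$, has its exit played with probability at most $4/A$. For a deterministic policy, the same holds with $0$ in place of $4/A$. At least two leaves have this property with overall probability at least $\frac{21}{25}\cdot\frac{11}{16}>\frac12$.

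For a deterministic policy these two leaves are absorbing, so $\kappa_{\widehat\pi}=\infty$. In general, if $\kappa_{\widehat\pi}<\infty$, then one of the two leaves, say $s$, has $\nu_{\widehat\pi}(s)\le1/2$. Let $u$ solve (3) with $f$ the indicator of $s$. The chain leaves $s$ with probability at most $4/(At)$, so
$$\frac12\le\big((I-P_{\widehat\pi})u\big)(s)\le\frac4{At}\|u\|_{\rm span}\le\frac{4\kappa_{\widehat\pi}}{At}.$$
Hence $\kappa_{\widehat\pi}\ge At/8$. ∎

## 6 Conclusion

We showed that a span bound which survives small reward perturbations forces some near-optimal deterministic policy to mix rapidly in the Cesàro sense. Such a policy exists in every communicating MDP, and it can be learned and certified at the minimax sample complexity, up to logarithms.

Two questions remain open. The first is whether the factor $\log S$ in Theorem 1 is necessary. The second is whether a rapidly mixing policy can be learned at the minimax rate from a bound on $\tau^\star$ alone. Theorem 2 does not settle this, because $\tau^\star$ does not bound $H_\varepsilon$. For example, if rewards are zero and every state has both a self-loop and a uniform jump, then $\tau^\star=1$ while $H_\varepsilon\ge\varepsilon S$.
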